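# Adam with Dynamic Decay Rates: Instance-Wise Regret and a Classification of Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for Adam with dynamic decay rates usually rest on a monotone effective step size. For the recent AdamE schedule, this argument gave regret $O(\sqrt T\log T)\sum_i\|g_{1:T,i}\|_2$. We replace monotonicity by a two-sided formula. For every horizon and every prescribed sequence of gradient magnitudes, the largest regret of Adam on a box equals, up to constant factors, an explicit sum plus the value of a linear program. The schedules need not be monotone or smooth. We assume only that the first-moment rate stays below the square root of the second-moment rate, in a time-varying sense. From the formula we obtain a necessary and sufficient condition on the schedules for the optimal data-dependent regret $O(\sum_i\|g_{1:T,i}\|_2)$. Monotonicity turns out to be neither necessary nor sufficient. For AdamE we remove the factor $\sqrt T\log T$, and we show that the resulting leading constant is asymptotically exact on every magnitude sequence in which no single gradient dominates.

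## 1 Introduction

Adam (Kingma & Ba, 2015) divides a moving average of gradients by the root of a moving average of their squares. With fixed decay rates it can suffer linear regret (Reddi et al., 2018; Heilman & Mohanty, 2026). One remedy is to let the rates vary, as in Algorithm 1.

> **Algorithm 1** Adam with dynamic decay rates
>
> **Input:** $\theta_1\in\mathcal X$, $\varepsilon\ge0$, step sizes $\lambda_t>0$, and rates $\alpha_t,\beta_t\in[0,1)$ with $\beta_t>0$ for $t\ge2$.
> **Initialize:** $m_0=s_0=0$.
> **for** $t=1,2,\dots$ **do** (coordinate-wise)
> $\quad g_t\in\partial f_t(\theta_t)$
> $\quad m_t=\alpha_tm_{t-1}+(1-\alpha_t)g_t$
> $\quad s_t=\beta_ts_{t-1}+(1-\beta_t)g_t^2$
> $\quad \eta_t=\lambda_t/(\sqrt{s_t}+\varepsilon)$
> $\quad \theta_{t+1}=\Pi_{\mathcal X}(\theta_t-\eta_tm_t)$

AdamE (Anonymous, 2027) takes $\alpha_t=t/(1+t^2)$, $\beta_t=1-\alpha_t$ and $\lambda_t=\lambda/\sqrt t$. For convex losses with bounded gradients and iterates of diameter $D$, Theorem 3 of that paper states
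$$R_T\le\sqrt T(1+\log T)\Big(\frac{2D^2}\lambda+12\sqrt2\lambda\Big)\sum_{i=1}^d\|g_{1:T,i}\|_2.\tag{1}$$
For gradients of constant size, the right side has order $T\log T$. In contrast, AdaGrad and AdamNC satisfy (1) with a constant in front of the sum. Let $\Gamma_T$ be the smallest valid factor in front of the sum when $\varepsilon=0$. Two momentum-free examples, proved in Section 5, show how it depends on the schedule.

**Perturbing the decay rate.** Take $1-\beta_t=c/(t-1+c)$ and $\lambda_t\propto t^{-1/2}$. Then $\Gamma_T$ has order $T^{(1-c)/2}$ for $c\le1$, where $\eta_t$ is monotone. It has order $\sqrt{\log T}$ for $c>1$, where $\eta_t$ need not be monotone.

**Perturbing the step size.** Take $c=1$ and multiply $\lambda_t$ by $1+\frac12(-1)^tt^{-3/4}$. On gradients of constant size, monotonicity eventually fails at every other step. Nevertheless $\Gamma_T$ stays bounded.

These examples raise a question: *which quantity determines the regret?* Our contributions are:

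- **A formula for every instance.** We give matching upper and lower regret bounds for each individual sequence of gradient magnitudes (Theorem 1). No gradient bound and no monotonicity are assumed.
- **A classification of schedules.** We determine exactly when $\Gamma_T$ is bounded (Theorem 2).
- **The exact constant for AdamE.** We replace the factor in (1) by $D^2/(2\lambda)+\lambda$, up to lower-order terms, and prove that this constant is attained (Theorem 3).

## 2 Related Work

**Adaptive gradient methods.** AdaGrad has regret at most $(D^2/(2\lambda)+\lambda)\sum_i\|g_{1:T,i}\|_2$ (Duchi et al., 2011; McMahan & Streeter, 2010). Orabona & Pál (2018) show that, for any prescribed magnitudes $\gamma_t$, every algorithm can be forced to incur regret $\Omega(D\|\gamma\|_2)$. We also prescribe the magnitudes, but our lower bound depends on the algorithm and matches its upper bound.

**Variants with fixed decay rates.** AMSGrad (Reddi et al., 2018) enforces monotonicity by a running maximum. Heilman & Mohanty (2026) extend the linear-regret examples for Adam to all pairs of fixed rates. Nguyen (2026) proves tight bounds in a different game, in which Adam's increment is the learner's decision and the regret is discounted.

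**Convergence analyses with dynamic rates.** The closest results are the upper bounds for AdamNC (Reddi et al., 2018), for RMSProp with $1-\beta_t$ of order $1/t$ (Mukkamala & Hein, 2017), and for NosAdam (Huang et al., 2019), together with the constant-momentum analysis of Alacaoglu et al. (2020). All use a monotone effective step. The preprint arXiv:2612.44646 studies the worst-case regret of gradient descent with predetermined steps under a common Lipschitz bound.

We borrow four devices:

- the weighted-AdaGrad form of Adam (Huang et al., 2019; Zou et al., 2019);
- the look-ahead iterate of heavy-ball analyses (Ghadimi et al., 2015; Chen et al., 2019);
- measuring non-monotonicity by the variation of the step size, as Chen et al. (2019) do for nonconvex problems;
- the summation by parts of Alacaoglu et al. (2020), which gives the upper half of Theorem 3.

## 3 Theoretical Analysis

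### 3.1 Preliminaries

The losses $f_t$ are convex. The domain $\mathcal X$ is $[0,D]^d$ or, for the unprojected method, $\mathbb R^d$. The regret against $u\in\mathcal X$ satisfies
$$R_T(u):=\sum_{t=1}^T[f_t(\theta_t)-f_t(u)]\le\sum_{i=1}^d\sum_{t=1}^Tg_{t,i}(\theta_{t,i}-u_i),$$
with equality for linear losses. Given the gradients, the coordinates evolve separately. We therefore work with one coordinate, denoted $x_t$.

Write $g_t=\sigma_t\gamma_t$ with $\sigma_t\in\{\pm1\}$ and $\gamma_t\ge0$. We call $\gamma=(\gamma_1,\dots,\gamma_T)$ the *profile* and set $\gamma_t=0$ for $t>T$. The profile determines every $\eta_t$. If $\varepsilon=0$, a coordinate does not move before its first nonzero gradient, and those rounds are omitted from all sums. On $[0,D]$, for a given $x_1$, define
$$V(\gamma)=\max_{\sigma\in\{\pm1\}^T}\ \max_{u\in[0,D]}\ \sum_{t=1}^T\sigma_t\gamma_t(x_t-u),\qquad \Gamma_T=\sup_{\gamma\ne0}\frac{V(\gamma)}{\|\gamma\|_2}.$$

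We make one assumption on the schedules.

**Assumption (A).** There is $a<1$ such that $\alpha_t\le a$ for all $t$, and $\alpha_t\lambda_t\le a\sqrt{\beta_t}\,\lambda_{t-1}$ for $t\ge2$.

Without momentum, (A) holds for all schedules. For fixed rates and nonincreasing $\lambda_t$, it follows from the usual condition $\alpha<\sqrt\beta$. AdamE satisfies it with $a=1/\sqrt2$. Since $s_t\ge\beta_ts_{t-1}$, it implies
$$\alpha_t\eta_t\le a\,\eta_{t-1}.\tag{2}$$

### 3.2 Analysis of Dynamic Decay Rates

Through momentum, $g_t$ keeps moving the iterate after round $t$. Its *total step size* is
$$\bar\eta_t=(1-\alpha_t)\sum_{r\ge t}\alpha_{t+1}\cdots\alpha_r\,\eta_r.$$
The series converges by (2), and $\bar\eta_t=\eta_t$ without momentum. With $h_0=0$, define
$$S(\gamma)=\sum_{t=1}^T\gamma_t\min\{D,\bar\eta_t\gamma_t\},$$
$$K(\gamma)=\min_{h\in[0,\infty)^T}\Big\{D^2\sum_{t=1}^T(h_t-h_{t-1})_++D\sum_{t=1}^T\gamma_t\,|1-h_t\bar\eta_t|\Big\}.\tag{3}$$

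The sum $S$ is the usual stability term. In $K$, the choice $h_t=1/\bar\eta_t$ corresponds to the telescoping argument, and $h=0$ gives the trivial bound. The minimum smooths the inverse step size and pays for the mismatch. It is a weighted form of the $L^1$ total-variation functional of image denoising (Chan & Esedoḡlu, 2005), and a linear program of size $O(T)$.

## 4 Convergence Analysis for the Convex Case

**Theorem 1** (Instance-wise regret). *Assume (A), and let $T\ge1$ and $\varepsilon\ge0$.*

*(a) On either domain, if $u\in\mathcal X$ and $\|\theta_t-u\|_\infty\le D$ for $t\le T$, then*
$$R_T(u)\le\frac9{(1-a)^2}\sum_{i=1}^d(S+K)(|g_{1:T,i}|).$$

*(b) On $[0,D]^d$, for every $\theta_1$ and every prescribed array of magnitudes $|g_{t,i}|$, there are linear losses with these magnitudes and a point $u\in\mathcal X$ such that*
$$R_T(u)\ge c_0(1-a)^3\sum_{i=1}^d(S+K)(|g_{1:T,i}|),$$
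*where $c_0>0$ is an absolute constant.*

Thus $V(\gamma)\asymp S(\gamma)+K(\gamma)$ for every $\gamma$, with constants depending only on $a$. Up to these constants, (a) implies every regret bound on the box that is expressed through gradient magnitudes.

The proof, in Appendix B, uses only (2), $\alpha_t\le a$, and the fact that $\eta_t$ does not depend on the signs. It therefore also covers AMSGrad with nonincreasing $\lambda_t$.

For the classification, define three sequences that depend only on the schedules:
$$P_t=\prod_{r=2}^t\beta_r^{-1},\qquad\omega_t=(1-\beta_t)P_t,\qquad q_t=(1-\alpha_t)\sum_{r\ge t}\alpha_{t+1}\cdots\alpha_r\,\lambda_r\sqrt{P_r}.$$

**Theorem 2** (Classification of schedules). *Assume (A) and $\varepsilon=0$. Then $\sup_T\Gamma_T<\infty$ if and only if all of the following hold:*

1. *$1-\beta_t\asymp1/t$ and $\sum_{r\le t}(1-\beta_r)=\log t+O(1)$;*
2. *$\lambda_t\asymp t^{-1/2}$;*
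3. *$(q_t)$ is the sum of a sequence of bounded variation and a square-summable sequence.*

The first condition fixes the coefficient of $\log t$ at exactly one. AdamE meets it, and no step sizes or momentum allowed by (A) can compensate for another coefficient. The third condition is what replaces monotonicity. The proof is in Appendix C.

**Theorem 3** (Exact constant for AdamE). *Under the hypotheses of Theorem 1(a), AdamE satisfies*
$$R_T(u)\le\Big(\frac{D^2}{2\lambda}+\lambda\Big)\sum_{i=1}^d\|g_{1:T,i}\|_2+(D+8\lambda)\sum_{i=1}^d\|g_{1:T,i}\|_\infty+\frac{dD^2\varepsilon\sqrt T}{2\lambda}.\tag{4}$$
*For $\varepsilon=0$ and fixed $D,\lambda$, uniformly in $T$, $\gamma$ and $x_1$,*
$$\frac{V(\gamma)}{\|\gamma\|_2}\to\frac{D^2}{2\lambda}+\lambda\qquad\text{as}\qquad\frac{\|\gamma\|_\infty}{\|\gamma\|_2}\to0.$$

For bounded gradients, (4) is $O(\sqrt T)$, and its leading constant is that of AdaGrad. The second statement shows that no profile without a dominant entry admits a smaller constant. The proof is in Appendix D.

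## 5 Results on Particular Schedules

**Corollary 1.** *Let $\alpha_t=0$, $\varepsilon=0$, $D=1$ and $T\ge2$.*

*(a) If $\lambda_t=t^{-1/2}$ and $1-\beta_t=c/(t-1+c)$ with $c>0$, then $\Gamma_T\asymp T^{(1-c)/2}$ for $c\le1$, and $\Gamma_T\asymp\sqrt{\log T}$ for $c>1$. The constants depend on $c$.*

*(b) If $\beta_t=1-1/t$ and $\lambda_t=t^{-1/2}(1+\frac12(-1)^tt^{-b})$ with $b>0$, then $\Gamma_T$ is bounded if and only if $b>1/2$.*

Part (b) shows why the minimum in (3) matters. For $\gamma\equiv1$ and $1/2<b<1$, the choice $h_t=1/\eta_t$ gives a bound of order $T^{3/2-b}$, while the regret is $O(\sqrt T)$. The proof is in Appendix E.

## 6 Conclusion

We determined the regret of Adam with dynamic rates on every magnitude profile, classified the schedules with optimal data-dependent regret, and found the exact constant for AdamE. The upper bounds cover the unprojected method with bounded iterates, while the lower bounds concern projection onto a box. The constant $c_0$ is small and has not been optimized. We do not treat momentum tending to one, other constraint sets, or nonconvex objectives.

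## Appendix A. Auxiliary Lemmas

Dividing $x_t$, $u$ and $\lambda_t$ by $D$ divides the regret, $S$ and $K$ by $D$. We therefore take $D=1$ in Appendices A–C. Put
$$\delta_t=\bar\eta_t\gamma_t,\qquad S_t=\gamma_t\min\{1,\delta_t\},\qquad \zeta_t=\sum_{r\ge t}\alpha_t\cdots\alpha_r\eta_r.$$
Define the pending displacement $\pi_t=\zeta_tm_{t-1}$ and the look-ahead iterate $z_t=x_t-\pi_t$. In particular $\pi_1=0$.

We have $\zeta_t=\alpha_t(\eta_t+\zeta_{t+1})$ and $\bar\eta_t=(1-\alpha_t)(\eta_t+\zeta_{t+1})$. Hence $(\eta_t+\zeta_{t+1})m_t=\pi_t+\delta_t\sigma_t$. With $\kappa_t=\zeta_{t+1}/(\eta_t+\zeta_{t+1})$, this gives
$$\pi_{t+1}=\kappa_t(\pi_t+\delta_t\sigma_t),\qquad\eta_tm_t=(1-\kappa_t)(\pi_t+\delta_t\sigma_t).\tag{5}$$
By (2), $\zeta_{t+1}\le a\eta_t/(1-a)$, so $\kappa_t\le a$. We call a round *clipped* if the projection changes the point.

**Lemma A.1** (Look-ahead dynamics). *For $u$ in the domain,*
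$$|z_{t+1}-u|\le|z_t-\delta_t\sigma_t-u|,\qquad z_{t+1}\ge\min\{1,z_t-\delta_t\sigma_t\}.\tag{6}$$
*If none of the rounds $j,\dots,t-1$ is clipped, then, with $\nu_{r,t}=1-\kappa_r\cdots\kappa_{t-1}$,*
$$x_t=x_j-\nu_{j,t}\pi_j-\sum_{r=j}^{t-1}\nu_{r,t}\delta_r\sigma_r.\tag{7}$$

*Proof.* In an unclipped round, (5) gives $z_{t+1}=z_t-\delta_t\sigma_t$. If round $t$ is clipped at $1$, then $m_t<0$, so $\pi_{t+1}\le0$ and $1\le z_{t+1}\le z_t-\delta_t\sigma_t$. If it is clipped at $0$, then $\pi_{t+1}\ge0$ and $z_t-\delta_t\sigma_t\le z_{t+1}\le0$. This proves (6). For (7), write $x_t=z_t+\pi_t$ and unroll both recursions. ∎

**Lemma A.2** (Cost of momentum). *Let $M_t=\gamma_t\min\{1,|\pi_t|\}$. For every sign sequence, $\sum_tM_t\le2S/(1-a)^2$.*

*Proof.* If $\delta_t>1$, then $M_t\le S_t$. Suppose $\delta_t\le1$. For $r<t$, the coefficient of $\sigma_r$ in $\pi_t$ has two expressions, from (5) and from the definition of $\pi_t$:
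$$\rho_{r,t}=\kappa_r\cdots\kappa_{t-1}\delta_r=\frac{\bar\eta_t}{1-\alpha_t}(1-\alpha_r)\alpha_{r+1}\cdots\alpha_t\gamma_r.$$
Therefore
$$\gamma_t\rho_{r,t}\le\frac{a^{t-r}}{1-a}\min\{\gamma_t\delta_r,\gamma_r\delta_t\}\le\frac{a^{t-r}}{1-a}(S_r+S_t).$$
The last step uses $\gamma_t\delta_r\le S_t$ when $\delta_r\le\delta_t$, and $\gamma_r\delta_t\le S_r$ otherwise. Summing gives $\sum_tM_t\le S+2aS/(1-a)^2\le2S/(1-a)^2$. ∎

**Lemma A.3** (Duality). *$K$ is the maximum of $\sum_t\gamma_tp_t$ over $p\in[-1,1]^T$ and $w\in[0,1]^T$ satisfying*
$$\delta_tp_t\le w_t-w_{t+1}\quad(t\le T),\qquad w_{T+1}=0.\tag{8}$$
*In particular, $K\ge\sum_t\gamma_tp_t$ whenever $|p_t|\le1$ and $\sum_{t\in J}\delta_tp_t\le1$ for every interval $J$.*

*Proof.* The objective in (3) is the maximum over $p\in[-1,1]^T$ and $w\in[0,1]^T$ of
$$\sum_tw_t(h_t-h_{t-1})+\sum_tp_t(\gamma_t-h_t\delta_t)=\sum_t\gamma_tp_t+\sum_th_t(w_t-w_{t+1}-\delta_tp_t).$$
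Linear programming duality gives the first claim. For the second, let $w_t$ be the largest sum of $\delta_rp_r$ over a possibly empty interval starting at $t$. ∎

## Appendix B. Proof of Theorem 1

### B.1 Upper bound

Fix $h\ge0$. Put $e_t=|\gamma_t-h_t\delta_t|$ and $\psi_t=\frac12\min\{(z_t-u)^2,4\}$. We claim that
$$g_t(x_t-u)\le h_t(\psi_t-\psi_{t+1})+3(e_t+S_t+M_t).\tag{9}$$

Suppose first that $\delta_t\le1$ and $|\pi_t|\le1$. Then $|z_t-u|\le2$, and (6) gives $\delta_t\sigma_t(z_t-u)\le\psi_t-\psi_{t+1}+\delta_t^2/2$. Hence
$$g_t(x_t-u)\le h_t\delta_t\sigma_t(z_t-u)+2e_t+M_t\le h_t(\psi_t-\psi_{t+1})+\tfrac12h_t\delta_t^2+2e_t+M_t.$$
Since $h_t\delta_t^2\le(\gamma_t+e_t)\delta_t\le S_t+e_t$, (9) follows.

Otherwise $\gamma_t\le S_t+M_t$. The function $\frac12\min\{y^2,4\}$ is $2$-Lipschitz and nondecreasing in $|y|$. So (6) gives $h_t(\psi_{t+1}-\psi_t)\le2h_t\delta_t\le2\gamma_t+2e_t$. Together with $g_t(x_t-u)\le\gamma_t$, this proves (9).

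Because $0\le\psi_t\le2$, we have $\sum_th_t(\psi_t-\psi_{t+1})\le2\sum_t(h_t-h_{t-1})_+$. Sum (9), minimize over $h$ and apply Lemma A.2. The result is
$$\sum_tg_t(x_t-u)\le3K+3S+\frac{6S}{(1-a)^2},$$
which proves (a).

For (b), assume $x_1\ge1/2$ by symmetry. We construct two random sign sequences. The expected regret of each is a lower bound on $V$.

### B.2 Lower bound by $S$

Take $u=1/4$, and draw $\sigma_t$ with conditional mean $\frac1{64}\min\{1,\delta_t\}\operatorname{sgn}(x_t-u)$ given the past. Then
$$V\ge\frac1{64}\sum_tS_t\,\mathbb E|x_t-u|.$$
We show that $\mathbb P(|x_t-u|\ge c_1)\ge1/16$ for every $t$, where $c_1=(1-a)/128$. This is clear for $t=1$.

Fix $t\ge2$ and put $L=2^{-12}$. Let $j$ be the largest index with $\sum_{r=j}^{t-1}\delta_r^2\ge L$, or $j=1$ if there is none. In both cases $\sum_{r=j+1}^{t-1}\delta_r^2<L$.

Condition on $\sigma_1,\dots,\sigma_{j-1}$, and suppose for now that $\sigma_j,\dots,\sigma_{t-1}$ are independent fair signs. Put
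$$Z_k=\sum_{r=k}^{t-1}\nu_{r,t}\delta_r\sigma_r,\qquad A=x_j-\nu_{j,t}\pi_j-u.$$
For $r<t$, the coefficients $\nu_{r,t}$ are deterministic and lie in $[1-a,1]$. We use two events.

* By Kolmogorov's inequality, $\max_{k>j}|Z_k|\le1/8$ with probability at least $1-64L=63/64$.
* We have $|A-Z_j|\ge c_1$ with probability at least $3/32$. If $\sum_{r=j}^{t-1}\delta_r^2\ge L$, then $\mathbb EZ_j^2\ge4c_1^2$. Since $\mathbb EZ_j^4\le3(\mathbb EZ_j^2)^2$, the Paley–Zygmund inequality gives $\mathbb P(|Z_j|\ge c_1)\ge3/16$, and the claim follows from the symmetry of $Z_j$. Otherwise $j=1$, $A\ge1/4$ and $\mathbb P(Z_j\le0)\ge1/2$.

Both events hold with probability at least $5/64$, and then $|x_t-u|\ge c_1$. Indeed, if no round in $[j,t-1]$ is clipped, then $x_t-u=A-Z_j$ by (7). Otherwise let $k-1$ be the last clipped round in this range. Then either $x_k=1$ and $\pi_k\le0$, or $x_k=0$ and $\pi_k\ge0$. By (7), $x_t\ge7/8$ or $x_t\le1/8$, respectively.

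We now return to the biased signs. A sign of mean $b$ has relative entropy at most $b^2$ with respect to a fair sign. By the chain rule, the conditional law of $(\sigma_j,\dots,\sigma_{t-1})$ has relative entropy at most $(1+L)/64^2$ with respect to the fair law. By Pinsker's inequality, probabilities change by at most $1/64$. This proves the claim, and so
$$V\ge2^{-17}(1-a)S.\tag{10}$$

### B.3 Lower bound by $K$

Take $u=0$, and let $(p,w)$ be optimal in Lemma A.3. We aim to collect $\gamma_tp_t/32$ in round $t$, while a repelling drift keeps the look-ahead iterate away from $0$. Define
$$y_t=\min\{z_t,1\},\qquad\xi_t=\frac{p_t}{32}-\sigma_ty_t,\qquad W_1=1,\qquad W_{t+1}=\min\{1,W_t+16\delta_t\xi_t\}.$$
Write $\mathbb E_t$ for expectation given $\sigma_1,\dots,\sigma_{t-1}$. There are two kinds of rounds.

* If $1600\delta_t>W_t$, the round is *forced*, and $\sigma_t=-1$.
* Otherwise it is *free*, and we draw $\sigma_t$ with mean $(p_t/32-300\delta_t/W_t)/y_t$. Thus $\mathbb E_t\xi_t=300\delta_t/W_t$.

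**Step 1: the rule is well defined.** We prove by induction that
$$W_t>0,\qquad y_t\ge0,\qquad8y_t^2\ge W_t+\tfrac12(1+w_t).\tag{11}$$
This holds at $t=1$ because $y_1\ge1/2$. Given (11), we have $y_t>1/4$. The mean prescribed in a free round is then at most $7/8$ in absolute value, and $|\xi_t|\le33/32$ in every round.

In a forced round $\xi_t\ge7/32$, so
$$W_{t+1}\ge\min\{1,\tfrac{501}{500}W_t\}.\tag{12}$$
In a free round $|16\delta_t\xi_t|\le17\delta_t\le W_t/2$. In both cases $W_{t+1}>0$ and $y_t-\delta_t\sigma_t\ge0$.

If $y_{t+1}=1$, then (11) at $t+1$ is immediate. Otherwise (6) gives $y_{t+1}\ge y_t-\delta_t\sigma_t$, and (8) gives
$$8y_{t+1}^2-\tfrac12w_{t+1}\ge8y_t^2-16\delta_t\sigma_ty_t-\tfrac12w_t+\tfrac12\delta_tp_t\ge\tfrac12+W_t+16\delta_t\xi_t.$$
This completes the induction.

**Step 2: $\mathbb E[1/W_t]\le2400$.** Let $\Psi(W)=W+1/W$ on $(0,1]$, and $\Psi=2$ on $[1,\infty)$. This function is $C^1$ and nonincreasing, with $\Psi''(W)\le2/W^3$ almost everywhere. Put $k_t=\min\{\delta_t^2,10^{-3}\}$, which is deterministic. We claim
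$$\mathbb E_t\Psi(W_{t+1})\le(1-k_t)\Psi(W_t)+2400k_t.\tag{13}$$

In a free round $k_t=\delta_t^2$. With $Q=1/W_t\ge1$, Taylor's formula gives
$$\mathbb E_t\Psi(W_{t+1})-\Psi(W_t)\le4800\delta_t^2Q(1-Q^2)+8Q^3(17\delta_t)^2=\delta_t^2(4800Q-2488Q^3).$$
Now $\Psi(W_t)\le2Q$, and $4802Q-2488Q^3\le2400$ for $Q\ge1$. This gives (13).

In a forced round $\Psi(W_{t+1})\le\Psi(W_t)$, which suffices if $\Psi(W_t)\le2400$. Otherwise (12) gives
$$\Psi(W_{t+1})\le\tfrac{500}{501}\Psi(W_t)+1\le(1-10^{-3})\Psi(W_t).$$
So (13) always holds, and $\mathbb E\Psi(W_t)\le2400$ by induction.

**Step 3: the regret.** In both kinds of rounds, $\mathbb E_t\xi_t\le\min\{33/32,\,1650\delta_t/W_t\}$. By Step 2, $\mathbb E\xi_t\le4\cdot10^6\min\{1,\delta_t\}$. Also $|x_t-y_t|\le\min\{1,|\pi_t|\}$. Lemma A.2 then yields
$$V\ge\mathbb E\sum_t(\gamma_t\sigma_ty_t-M_t)\ge\frac K{32}-\Big(4\cdot10^6+\frac2{(1-a)^2}\Big)S.$$
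Bounding $S$ by (10) gives $S+K\le c_0^{-1}(1-a)^{-3}V$ for an absolute constant $c_0$. Choosing maximizing signs and a maximizing comparator in each coordinate proves (b). ∎

## Appendix C. Proof of Theorem 2

Here $C$ denotes constants that may depend on the schedules, but not on $T$ or $\gamma$.

**Reformulation.** For $t\ge2$ we have $P_t-P_{t-1}=\omega_t$. Thus $\omega_t\asymp1$ if and only if $P_t\asymp t$ and $1-\beta_t\asymp1/t$. Taking logarithms shows that this is condition 1.

By (A), each term of the series for $q_t$ is at most $a$ times the previous one, so $q_t\asymp\lambda_t\sqrt{P_t}$. Conditions 1 and 2 together are therefore equivalent to
$$\omega_t\asymp1,\qquad q_t\asymp1.\tag{14}$$

The class $BV+\ell^2$ is closed under Lipschitz maps $F$, since $F(B+E)=F(B)+[F(B+E)-F(B)]$. Under (14), apply this to the map that clips to a compact positive interval and then takes the reciprocal. It follows that condition 3 is equivalent to
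$$1/q_t=B_t+E_t,\qquad B\in BV,\quad E\in\ell^2,\tag{15}$$
and that $B$ can be taken positive.

Put $N_t^2=\sum_{r\le t}\omega_r\gamma_r^2=P_ts_t$. Then $\eta_t=\lambda_t\sqrt{P_t}/N_t$, and so
$$\bar\eta_t=(1-\chi_t)\frac{q_t}{N_t},\qquad0\le\chi_t\le\min\Big\{1,\sum_{k\ge1}a^k\Big(1-\frac{N_t}{N_{t+k}}\Big)\Big\}.\tag{16}$$
Under (14) we have $\gamma_t\le CN_{t+k}$. Also $\sum_t(N_{t+k}-N_t)\le kN_T$. Hence
$$\sum_t\gamma_t\chi_t\le C\|\gamma\|_2.\tag{17}$$

By Theorem 1, it remains to show that (14) and (15) together are equivalent to
$$S(\gamma)+K(\gamma)\le C\|\gamma\|_2\quad\text{for all }T\text{ and }\gamma.\tag{18}$$

**Sufficiency.** First, $S\le C\sum_t(N_t^2-N_{t-1}^2)/N_t\le2CN_T$. In (3), take $h_t=B_tN_t$, whose total variation is at most $CN_T$. Since $h_t\bar\eta_t=(1-\chi_t)(1-q_tE_t)$, we have $|1-h_t\bar\eta_t|\le\chi_t+q_t|E_t|$. Now (17) and the Cauchy–Schwarz inequality give (18).

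**Necessity of (14).** Assume (18). Consider profiles supported on times $t_1<\dots<t_{2k}$, with values in $\{1,4\}$, so that $\|\gamma\|_2\le4\sqrt{2k}$. By (16), we can space the times so that $\chi_{t_j}\le1/10$. Call the pair $\{t_{2j-1},t_{2j}\}$ *unbalanced* if it can be written $\{t,t'\}$ with $\bar\eta_{t'}\ge2\bar\eta_t$.

If all $k$ pairs are unbalanced, then $S+K\ge k/2$. Indeed, a pair with $\bar\eta_t>1/2$ contributes at least $1/2$ to $S$. On each remaining pair set
$$p_t=1/\gamma_t,\qquad p_{t'}=-\bar\eta_t/(\bar\eta_{t'}\gamma_{t'}),$$
and set $p=0$ elsewhere. Then $\delta_tp_t=-\delta_{t'}p_{t'}=\bar\eta_t\le1/2$. An interval cuts at most two pairs, so Lemma A.3 applies, and each such pair contributes at least $1/2$ to $\sum_t\gamma_tp_t$.

For large $k$, the inequality $S+K\ge k/2$ contradicts (18). If (14) fails, one of the following cases produces it for every $k$.

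* *$\sup\omega_t=\infty$.* Choose times with $\omega_{t_j}\ge160\sum_{i<j}\omega_{t_i}$, and put $b_j=q_{t_j}/\sqrt{\omega_{t_j}}$. Then $\bar\eta_{t_j}\gamma_{t_j}\in[b_j/2,b_j]$. In each pair, give magnitude $1$ to the time with the larger $b_j$ and magnitude $4$ to the other. All pairs are unbalanced.
* *$\sup\omega_t<\infty$ and $\log q_t$ is unbounded.* Use magnitude $1$. The ratios $N_{t_{j+1}}/N_{t_j}$ lie between $1$ and $(1+\sup_t\omega_t/\omega_{t_1})^{1/2}$. Choose the times successively with $|\log(q_{t_{j+1}}/q_{t_j})|$ large enough that all pairs are unbalanced.
* *$\log q_t$ is bounded and $\inf\omega_t=0$.* Use magnitude $1$ at times with $\sum_j\omega_{t_j}\le(\inf_tq_t)^2/4$. Then every $\bar\eta_{t_j}\ge1$, so $S=2k$.

**Necessity of (15).** Let $(\phi_t)_{t\ge2}$ be finitely supported, with $\|\phi\|_2\le1$ and $|\sum_{t\ge j}\phi_t|\le1$ for all $j\ge2$. Take $\gamma_1=1$ and $\gamma_t=|\phi_t|$ for $t\ge2$, and let $h$ attain the minimum in (3).

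By (18), the maximum of $h$, its total variation and $\sum_t\gamma_t|1-h_t\bar\eta_t|$ are all at most $C$. The sequence $N_t$ is monotone and lies in $[\sqrt{\omega_1},C]$. So $h_t/N_t$ also has maximum and total variation at most $C$, and summation by parts gives $|\sum_t\phi_th_t/N_t|\le C$. By (16),
$$|1/q_t-h_t/N_t|\le C\big(|1-h_t\bar\eta_t|+\chi_t\big).$$
With (17), we obtain $|\sum_t\phi_t/q_t|\le C$.

Embed the finitely supported sequences by $\phi\mapsto(\phi,(\sum_{t\ge j}\phi_t)_j)$ in the product of $\ell^2$ and the space of null sequences with the supremum norm. We have shown that $\phi\mapsto\sum_t\phi_t/q_t$ is a bounded functional on the image. By the Hahn–Banach theorem, there are $E\in\ell^2$ and $b\in\ell^1$ with
$$\sum_t\frac{\phi_t}{q_t}=\sum_tE_t\phi_t+\sum_jb_j\sum_{t\ge j}\phi_t\quad\text{for all }\phi.$$
Hence $1/q_t=E_t+\sum_{j\le t}b_j$ for $t\ge2$, which is (15). ∎

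## Appendix D. Proof of Theorem 3

Put $n_t=\|\gamma_{1:t}\|_2$ and $U_t=\sum_{r\le t}r\alpha_r\gamma_r^2$. For AdamE, $t\beta_t\ge t-1$, so $ts_t\ge(t-1)s_{t-1}+t\alpha_t\gamma_t^2$. Since $1/\alpha_t=t+1/t$, we also have $\beta_t\alpha_{t-1}\le\alpha_t$ for $t\ge2$, and hence $s_t\le\alpha_tn_t^2$ by induction. Thus $\eta_t$ is nonincreasing and
$$n_t^2-2\|\gamma\|_\infty^2\le U_t\le ts_t\le n_t^2.\tag{19}$$

**Upper bound.** Let $X_t=x_t-u$ and $\mu_t=\alpha_t/(1-\alpha_t)$, which decreases from $\mu_1=1$. Then $g_t=m_t+\mu_t(m_t-m_{t-1})$. Nonexpansiveness of the projection and monotonicity of $\eta_t$ give
$$\sum_tm_tX_t\le\frac{D^2}{2\eta_T}+\frac12\sum_t\eta_tm_t^2.$$
Summation by parts gives
$$\begin{aligned}\sum_t\mu_t(m_t-m_{t-1})X_t&=\mu_Tm_TX_T+\sum_{t<T}m_t\big[(\mu_t-\mu_{t+1})X_t+\mu_{t+1}(X_t-X_{t+1})\big]\\&\le D\|\gamma\|_\infty+\sum_t\mu_{t+1}\eta_tm_t^2.\end{aligned}$$

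By Jensen's inequality, $m_t^2\le\sum_{r\le t}(1-\alpha_r)\alpha_{r+1}\cdots\alpha_t\gamma_r^2$. Since $\alpha_t$ decreases, the coefficients of each $\gamma_r^2$ sum over $t$ to at most one. So for every nonincreasing sequence $c_t\ge0$,
$$\sum_tc_tm_t^2\le\sum_tc_t\gamma_t^2.\tag{20}$$
A direct calculation shows
$$\frac{1/2+\mu_{t+1}}{t\alpha_t}=\frac12+\frac1t+\frac1{2t^2}+\frac1{t^2(t^2+t+1)}\le\frac12+\frac2t.$$
Using (19), (20) and $(U_t-U_{t-1})/\sqrt{U_t}\le2(\sqrt{U_t}-\sqrt{U_{t-1}})$, we get
$$\sum_t(\tfrac12+\mu_{t+1})\eta_tm_t^2\le\lambda\sum_t\Big(1+\frac4t\Big)\big(\sqrt{U_t}-\sqrt{U_{t-1}}\big)\le\lambda\|\gamma\|_2+8\lambda\|\gamma\|_\infty.$$
The last step is summation by parts, with $\sqrt{U_t}\le\sqrt t\|\gamma\|_\infty$ and $\frac1{\sqrt t(t+1)}\le\frac2{\sqrt t}-\frac2{\sqrt{t+1}}$. Finally, $1/\eta_T\le(\|\gamma\|_2+\varepsilon\sqrt T)/\lambda$. Adding these bounds over the coordinates proves (4).

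**Lower bound.** Let $\varepsilon=0$. By scaling, take $D=1$ and $\|\gamma\|_2=1$. Put $\varrho=\|\gamma\|_\infty$ and $u=0$, and fix $\tau\in(0,1/4)$. All $o(1)$ terms refer to $\varrho\to0$ and are uniform in $t,T,\gamma,x_1$.

Let $t_0$ be the first time with $n_t\ge\tau$, so that $t_0\ge\tau^2/\varrho^2$. Before $t_0$, play $\sigma_t=1$, which gives $g_tx_t\ge0$. From $t_0$ on, set the target $\ell_t=1-\tau$ while $n_t\le1-\tau$, and $\ell_t=\tau$ afterwards. Play $\sigma_t=1$ if $x_t\ge\ell_t$, and $\sigma_t=-1$ otherwise.

For $t_0\le t\le T$, (19) gives $\eta_t=(1+o(1))\lambda/n_t$, so $\eta_t\gamma_t=o(1)$. By (20) and the Cauchy–Schwarz inequality,
$$\sum_{t\ge t_0}|m_t-g_t|=\sum_{t\ge t_0}\alpha_t|m_{t-1}-g_t|\le2\Big(\sum_{t\ge t_0}t^{-2}\Big)^{1/2}=o(1).$$
For small $\varrho$, the point $x_t-\eta_tg_t$ lies in $[0,1]$, and so it is within $\eta_t|m_t-g_t|$ of $x_{t+1}$. This gives
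$$g_tx_t\ge\frac{x_t^2-x_{t+1}^2}{2\eta_t}+\frac{\eta_t\gamma_t^2}2-|m_t-g_t|\tag{21}$$
and
$$|x_{t+1}-\ell_t|\le\max\{|x_t-\ell_t|-\eta_t\gamma_t,\ \eta_t\gamma_t\}+\eta_t|m_t-g_t|.$$

Since $\eta_t\gamma_t\ge\lambda\gamma_t^2/\varrho$, the steps sum to more than one over any stretch on which $n_t^2$ grows by a fixed amount, once $\varrho$ is small. Iterating the last inequality therefore shows that $x_t=1-\tau+o(1)$ whenever $2\tau\le n_t\le1-\tau$, and that $x_{T+1}=\tau+o(1)$.

Sum (21) by parts, using that $1/\eta_t$ is nondecreasing. The middle terms form a Riemann sum equal to $\lambda(1-\tau)+o(1)$. Hence
$$V(\gamma)\ge\frac{(1-\tau)^2(1-3\tau)-\tau^2}{2\lambda}+\lambda(1-\tau)-o(1).$$
Letting $\varrho\to0$ and then $\tau\to0$ gives a lower bound that matches (4). ∎

## Appendix E. Proof of Corollary 1

(a) Put $H_t=\sqrt{ts_t}=1/\eta_t$ and $k_t=t/(t-1+c)$. Since $P_t\asymp t^c$ and $\omega_t\asymp t^{c-1}$,
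$$H_t^2=k_t(H_{t-1}^2+c\gamma_t^2)\asymp\sum_{r\le t}(r/t)^{c-1}\gamma_r^2.$$
By Theorem 1, it suffices to estimate $S+K$.

*Case $c\le1$.* Here $H_t$ is nondecreasing and $H_t^2\ge c\|\gamma_{1:t}\|_2^2$. Hence $S\le C\|\gamma\|_2$, and the choice $h=H$ gives $K\le H_T\le CT^{(1-c)/2}\|\gamma\|_2$.

For the lower bound, take $\gamma_1=1$, $\gamma_t=T^{-1/2}$ on $(T/2,T]$, and zero elsewhere. On $(T/2,T]$ we have $\delta_t\le CT^{c/2-1}$. Apply Lemma A.3 with $p_t$ a small multiple of $T^{-c/2}$ there and zero elsewhere. This gives $K\gtrsim T^{(1-c)/2}$, while $\|\gamma\|_2\le\sqrt2$.

*Case $c>1$.* Here $1/c\le k_t<1$, so $H_t-\sqrt{k_t}H_{t-1}$ dominates both $(H_t-H_{t-1})_+$ and $\gamma_t^2/(2H_t)$. The choice $h=H$ gives
$$S+K\le3H_T+3(c-1)\sum_{t\le T}H_t/t.$$
Dividing the recursion by $k_t$ and summing gives
$$H_T^2+(c-1)\sum_{t\le T}H_t^2/t=c\|\gamma\|_2^2.$$
By the Cauchy–Schwarz inequality, $S+K\le C\sqrt{\log T}\,\|\gamma\|_2$. For $\gamma_t=t^{-1/2}$ we have $H_t\asymp1$, $S\asymp\log T$ and $\|\gamma\|_2\asymp\sqrt{\log T}$, which matches.

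(b) Here $P_t=t$ and $q_t=1+\frac12(-1)^tt^{-b}$, so conditions 1 and 2 of Theorem 2 hold. If $b>1/2$, then $q-1\in\ell^2$. Conversely, $q\in BV+\ell^2$ implies $(q_{t+1}-q_t)_t\in\ell^2$, which forces $b>1/2$. ∎
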